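# Containment in a Five-Variable Binary Pattern Language Is Undecidable

Claude

*Autonomous unpublished manuscript*

A *pattern* is a non-null string of constants and variables. Its *language* consists of the strings obtained by replacing the variables with non-null strings of constants. We exhibit one pattern $q$, with five variables and 26 symbols, such that over the alphabet $\{0,1\}$ it is undecidable whether the language of a given pattern is contained in the language of $q$. Over larger finite alphabets six variables suffice. In these results the given pattern may have any number of variables. We also show, for every finite alphabet with at least two symbols, that containment in a fixed eleven-variable pattern language is undecidable when the given pattern has a single variable, occurring once. The earlier construction of Bremer and Freydenberger uses more than 2500 variables in the containing pattern.

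## 1. INTRODUCTION

This paper concerns the problem of deciding whether one pattern is more general than another. For example, over $\{0,1\}$ every string of the form $00x11$ also has the form $y01z$. No substitution turns the second pattern into the first, since the position of $01$ depends on the value of $x$. Containment of pattern languages is therefore not just a matter of syntax.

Angluin [1] showed that it is a matter of syntax, and so decidable, when the containing pattern has one variable, and she left the general problem open. Jiang, Salomaa, Salomaa, and Yu [7] proved it undecidable when the alphabet is part of the input. Freydenberger and Reidenbach [5] treated fixed alphabets. Bremer and Freydenberger [3] obtained undecidability for a bounded number of variables, with two or three in the contained pattern and more than 2500 in the containing one. With about a hundred variables they encoded questions related to the Collatz problem. (A later work of Bremer [2], cited in [6], also concerns reducing the number of variables. We know it only by title and cannot compare bounds.)

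Our main result is that over $\{0,1\}$ the problem is undecidable even if the containing pattern is always

$$q_5 \;=\; x_1\;1\,y\,z\,y\,y\;10101010101\;x_2\;0\,z\;10001\;x_3 .$$

Section 2 contains definitions. Section 3 shows that $q_5$ can be made to check that a sequence of numbers is formed by repeated doubling. Section 4 deduces the main result from a theorem of Pheidas [9], and extends it to larger alphabets with one more variable. Section 5 reduces the contained pattern to one variable, which is the least possible, at the price of eleven variables in the containing pattern. Section 6 discusses what remains open.

As in [3, 5, 7], the containing pattern generates the strings that contain an error, so that containment fails exactly when an error-free string exists. In those papers each kind of error has its own variables in the containing pattern. Here a few variables serve for all kinds of error, and the list of errors is kept in the contained pattern. No machine is encoded in $q_5$ at all.

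The motivation comes from inductive inference. Angluin calls a pattern descriptive of a sample if its language is minimal, under containment, among the pattern languages that contain the sample. She proposes bounding the number of variables as a way to make the search for such patterns tractable. Our results show that the ordering on which this definition rests is undecidable for small bounds.

## 2. DEFINITIONS

$\Sigma$ is a finite alphabet of *constants* that includes $0$ and $1$. A *pattern* is a non-null string of constants and variables. A *substitution* $h$ maps each variable to a string in $\Sigma^+$ and is extended to a homomorphism fixing the constants. The string $h(p)$ is an *instance* of $p$, and $L(p)$ is the set of all instances. The length of $w$ is $|w|$.

A *run* in a string is a maximal substring consisting of a single repeated symbol. A *long run* is a run of two or more $0$'s.

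For $n\ge0$, the *block of size $n$* is
$$B_n=1(01)^n=(10)^n1 .$$
A binary string that begins and ends with $1$ and does not contain $00$ is uniquely a product of blocks. The boundaries between blocks are the midpoints of the occurrences of $11$. We put
$$C=B_5,\qquad M=10001,\qquad \gamma=1yzyyC,$$
so that $q_5=x_1\,\gamma\,x_2\,0zM\,x_3$.

A *chain* is a string $B_{n_1}\cdots B_{n_r}$ with $r\ge1$, $n_1\ge5$, and $n_{i+1}=2n_i+2$ for $i<r$. Thus $n_i+2$ doubles at each step.

## 3. A PATTERN THAT CHECKS DOUBLING

In this section $\Sigma=\{0,1\}$. An instance of $\gamma$ is called *plain* if the value of $z$ is $1$ or $101$. We begin with two observations.

**Lemma 3.1.**

(a) *Let $m\ge1$, $e\in\{0,1\}$, and $z=B_e$. The instances of $\gamma$ for $y=(01)^m$, $y=(10)^m$, and $y=B_m$ are, respectively,*
$$\text{(I)}\ \ B_mB_{2m+e}B_5,\qquad \text{(II)}\ \ 1B_{m+e}B_{2m+5},\qquad \text{(III)}\ \ 1B_mB_eB_mB_mB_5 .$$

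(b) *If $v$ is a chain and $11$ occurs in $1vC$ at positions $i<j<k$, then $k-j>j-i$.*

*Proof.* Part (a) is a direct calculation. For (b), the distances between consecutive occurrences of $11$ are the lengths of the blocks of $v$. Each is more than twice the preceding one, and so exceeds the sum of all the preceding ones. ∎

### The Construction

Let patterns $W_1,\dots,W_n$ be given. They may share variables. We construct a pattern $p$ that submits each of them to inspection by $q_5$. Let
$$F=\{00,\ 110,\ 101101010\},$$
and number the pairs $(W,f)$ with $W\in\{W_1,\dots,W_n\}$ and $f\in F$ as $1,\dots,J$. The *tag* of the $j$th pair is
$$\tau_j=1^{j+5}0\quad\text{if } f\in\{00,110\},\qquad \tau_j=1^{j+5}01\quad\text{otherwise}.$$
Form the following list of *segments*, in this order:

1. for each $i$, the segment $1W_iC$;
2. for $j=1,\dots,J$, where $(W,f)$ is the $j$th pair, the $j$th *probe* $1W\tau_jffC$ followed by the $j$th *anchor* $W\tau_jM$;
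3. the *last anchor* $1^{J+7}0101M$.

If the segments are $S_1,\dots,S_N$, let
$$p=0^{11}S_1\,0^{17}S_2\,0^{23}\cdots S_N\,0^{6N+11}.$$
The displayed strings of $0$'s are the *separators*. Their lengths are odd and increase by 6.

**Lemma 3.2.** *Suppose $h(p)\notin L(q_5)$. Then every $h(W_i)$ that begins and ends with $C$ is a chain.*

*Proof.* Let $v=h(W_i)$ begin and end with $C$.

First, $v$ does not contain $1f$ for any $f\in F$. For suppose $v=v'1fv''$, and let $j$ be the number of $(W_i,f)$. Put $y=f$ and $z=v''\tau_j$. Then the $j$th probe ends with $1yzyyC$. Since $f$ ends with $0$, the $j$th anchor ends with $0zM$. The separators make the remaining three parts of $h(p)$ non-null, so $h(p)\in L(q_5)$, a contradiction.

Second, $1vC$ contains no plain instance of $\gamma$, because the last anchor contains $0zM$ both for $z=1$ and for $z=101$.

Since $v$ begins with $1$ and avoids $100$, it avoids $00$. Hence $v=B_{n_1}\cdots B_{n_r}$ with $n_1,n_r\ge5$. No block has size 0, since the last such block would give an occurrence of $1110$. No block of size 1 is followed by one of size at least 3, since that would give $1\,101101010$.

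Put $n_{r+1}=5$. For $1\le k<r$ we have:

(A) If $n_{k+1}\ge2$ and $n_{k+2}\ge5$, then $n_{k+1}\ge2n_k+2$. Otherwise $n_{k+1}=2m+e$ with $1\le m\le n_k$ and $e\in\{0,1\}$, and (I) occurs in $1vC$.

(B) If $n_k\ge2$, then $n_{k+1}\le2n_k+2$. Otherwise (II) occurs with $m=n_k-1$ and $e=1$.

Suppose some size is at most 4, and let $n_k$ be the last such size. Then $1<k<r$ and $n_{k+1}\ge5$, so $n_k\ge2$. By (A), $4\ge n_k\ge2n_{k-1}+2$. This forces $n_{k-1}=1$ and $n_k=4$, which has been excluded. Thus all sizes are at least 5, and (A) and (B) show that $v$ is a chain. ∎

### The Converse

For the next two lemmas assume that every $h(W_i)$ is a chain, and let $w=h(p)$. We use the same names for the segments and for their images in $w$. The following facts are read off from the construction.

- Every run of $0$'s has odd length.
- A segment contains at most two long runs, each of length at most 5. (In fact it contains at most one. The weaker statement is the one needed in Section 4.)
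- $M$ occurs only where it was written.
- Every run of $1$'s has length at most 2, except for a run of length $j+6$ in each of the $j$th probe and the $j$th anchor, and a run of length $J+7$ in the last anchor.

**Lemma 3.3.** *The string $w$ contains no plain instance of $\gamma$.*

*Proof.* Suppose $I=1yzyyC$ occurs in $w$, where now $y\in\Sigma^+$ and $z\in\{1,101\}$.

We first show that $I$ avoids $00$. The string $y$ cannot both begin and end with $0$. Indeed, if $y=0^a$, then $I$ contains a run of length $2a$. If $y$ begins with a run $0^a$ and ends with a different run $0^b$, then $I$ contains runs of lengths $a$, $b$, and $a+b$, which are not all odd.

It follows that each run of $0$'s in a copy of $y$ is a run of $w$, and that every long run in $I$ lies within a copy of $y$. If there is one, there are three, so $I$ contains a separator. That separator lies within a copy of $y$, so three runs of $w$ have its length, which is false.

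Thus $I$ lies in one segment and avoids $00$. Its suffix $C$ lies in a block of size at least 5. This block is not the final block of a probe with $f=00$, which is preceded by $00$. There remain three cases, in each of which $v$ is a chain.

(a) $I$ is a substring of $1vC$, whose block sizes are $0,n_1,\dots,n_r,5$. This includes every case in which the suffix $C$ of $I$ lies within a copy of $v$.

(b) The suffix $C$ lies in the last block of $1v\,1^{j+5}0\,110\,110\,C$. The block sizes end with $0,0,1,1,6$.

(c) The suffix $C$ lies in the last block of $1v\,1^{j+5}01\,101101010\,101101010\,C$. The block sizes end with $0,1,1,4,8$.

We now consider the possible forms of $y$.

*The string $y$ contains no $0$.* Then $I$ ends with $111(01)^5$, which occurs in none of the three strings.

*The string $y$ contains $0$ but not $11$.* Then $I$ has one of the forms of Lemma 3.1(a).

Form (I) requires consecutive sizes $\ge m$, $=2m+e$, $\ge5$. In (a) this contradicts $n_{i+1}=2n_i+2$. In (b) the middle size would be 1. In (c) it would be 4, so that $m=2$, but the preceding size is 1.

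Form (II) requires consecutive sizes $=m+e$, $\ge2m+5$. So a size $s\ge1$ is followed by a size at least $\max(7,2s+3)$. This happens neither in (a) nor at the end of (b) or (c).

Form (III) requires consecutive sizes $m,e,m,m$ immediately before the block containing the suffix $C$. Again this does not happen.

*The string $y$ contains both $0$ and $11$.* The three copies of $y$ give occurrences of $11$ at successive distances $|y|+|z|$ and $|y|$. In case (a) this contradicts Lemma 3.1(b).

In cases (b) and (c) the segment has only one run of three or more $1$'s. So $y$ avoids $111$, for otherwise $yy$ would meet two such runs. Therefore $I$ has no more than five consecutive $1$'s, and does not contain the whole run $1^{j+6}$. Since the first copy of $y$ contains a $0$, the string $zyy$ lies to the right of the $0$ of the tag.

In case (b), $zyy$ is then a substring of $110110$, although $|zyy|\ge7$. In case (c) it is a substring of
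$$1\,101101010\,101101010,$$
in which $11$ occurs at positions 1, 4, and 13. As $yy$ does not include position 1, it must use the occurrences at 4 and 13, and $|y|=9$. Hence $z=1$ and $y=101101010$. But this $z$ is preceded by $110$, whereas $y$ ends with $010$. ∎

**Lemma 3.4.** *The string $w$ is not in $L(q_5)$.*

*Proof.* Suppose $w=x_1\,1yzyyC\,x_2\,0zM\,x_3$ for some non-null strings $x_1,x_2,x_3,y,z$. By Lemma 3.3, $z\notin\{1,101\}$. The second copy of $z$ ends just before the $M$ of an anchor and is preceded by $0$. It therefore includes the whole of that anchor's exceptional run of $1$'s.

The first copy of $z$ contains as many consecutive $1$'s, further to the left. This rules out the last anchor. For the $j$th anchor, it forces the first copy of $z$ to end where $\tau_j$ ends in the $j$th probe. Write this probe as $1v\tau_jffC$. Since $v\tau_j$ is preceded by $1$ in the probe and by $0$ in the anchor, $z$ is a suffix of $v\tau_j$.

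Next we show that $y=f$. The strings $yyC$ and $ffC$ begin at the same position of $w$. Suppose $yyC$ is the longer. Since $C$ avoids $00$ and begins and ends with $1$, the string $yy$ then contains the separator $0^l$ that follows the probe. As $y$ begins with at most four $0$'s, it contains $0^{l-4}$. But $y$ also occurs to the left of the first $z$, where every run of $0$'s has length at most $l-6$.

So $yyC$ is a prefix of $ffC$.

- If $f=00$, then $yy=0000$.
- If $f=110$, then $yy$ is $1101$ or $110110$, and only the latter is a square.
- If $f=101101010$, then $|yy|\ge12$. So $y$ begins with $1011$, which occurs in $ff$ only at positions 1 and 10.

In every case $y=f$.

Thus $1f$ occurs immediately before a non-null suffix of $v\tau_j$. It is therefore a substring of $0^{11}1v\tau_j'$, where $\tau'_j$ is $\tau_j$ without its last symbol. This string contains neither $100$ nor $11011$, which excludes $f=00$ and $f=101101010$. If $f=110$, then $\tau_j'=1^{j+5}$, and the string does not contain $1110$. This is a contradiction. ∎

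## 4. CONTAINMENT IN A FIXED PATTERN LANGUAGE

For non-negative integers write $a\mid_2 b$ if $b=2^sa$ for some $s\ge0$. A *term* is an expression $c_0+c_1\alpha_1+\dots+c_k\alpha_k$ with non-negative integer coefficients and unknowns $\alpha_i$. A *system* is a finite conjunction of conditions $t=t'$ and $t\mid_2t'$ between terms. We use the following result, which builds on work of Denef [4].

**Theorem 4.1** (Pheidas [9]). *The positive existential theory of $(\mathbb N;0,1,+,\mid_2)$ is undecidable. Equivalently, it is undecidable whether a system has a solution in non-negative integers.*

**Theorem 4.2.** *Let $\Sigma=\{0,1\}$. It is undecidable, given a pattern $p$, whether $L(p)\subseteq L(q_5)$.*

*Proof.* Call a system *proper* if all its terms have $c_0\ge1$. It is undecidable whether a proper system has a solution in positive integers. To see this, take any system and replace each unknown $\alpha$ by $0$, by $1$, or by $\alpha+1$, in all possible ways. Every term is now either identically zero or has a positive constant. Delete each condition whose sides are both zero, and discard each system in which some condition has exactly one zero side. The original system is solvable if and only if one of the finitely many remaining systems has a positive solution.

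Let a proper system be given. Take a variable $a_i$ for each unknown $\alpha_i$, and for a term $t$ put
$$\langle t\rangle=B_{8c_0-2}\,a_1^{8c_1}\cdots a_k^{8c_k}.$$
If $h(a_i)=(01)^{\alpha_i}$ for all $i$, then $h(\langle t\rangle)=B_{8t-2}$. Let $W_1,\dots,W_n$ be the following patterns:

- $C\,a_ia_ia_i\,0\,C$, for each unknown;
- $\langle t\rangle\langle2t'\rangle$, for each condition $t=t'$;
- $\langle t\rangle\,1u1\,\langle4t'\rangle$, for each condition $t\mid_2t'$, with a new variable $u$ each time.

Construct $p$ as in Section 3. We claim that the system has a positive solution if and only if $L(p)\not\subseteq L(q_5)$.

Given a solution, put $h(a_i)=(01)^{\alpha_i}$. A pattern of the first kind becomes a single block, and one of the second kind becomes a chain of two blocks. For the third kind, $4t'=2^st$ with $s\ge2$. Choose $h(u)$ so that $1h(u)1$ is the product of the $s-1$ intermediate blocks. All the $h(W_i)$ are then chains, and $h(p)\notin L(q_5)$ by Lemma 3.4.

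Conversely, suppose $h(p)\notin L(q_5)$, and let $a=h(a_i)$. By Lemma 3.2, $Caaa0C$ is a chain. It avoids $00$, so $a$ ends with $1$. If $1a$ contained $11$, the chain would contain three equally spaced occurrences of $11$, contrary to Lemma 3.1(b). Hence $a=(01)^{\alpha_i}$ for some $\alpha_i\ge1$.

The images of all the other patterns now begin and end with $C$, so they too are chains. For the second kind this says $16t'=2\cdot8t$. For the third kind the chain has at least three blocks, the first being $B_{8t-2}$ and the last $B_{32t'-2}$. Thus $32t'=2^s\cdot8t$ with $s\ge2$, that is, $t\mid_2t'$. The numbers $\alpha_i$ solve the system. ∎

### Larger Alphabets

Let $x_4$ be a new variable, and put
$$q_6=x_1\,\gamma\,x_2\;x_4\,z\,M\,x_4\,M\;x_3 .$$

**Theorem 4.3.** *Let $\Sigma$ be any finite alphabet containing $0$ and $1$. It is undecidable, given a pattern $p$, whether $L(p)\subseteq L(q_6)$.*

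*Proof.* Call the symbols other than $0$ and $1$ *foreign*. We modify the construction of Section 3 in two ways.

- For each foreign $d$, add $d$ and $0d$ to $F$. The new pairs receive tags $1^{j+5}01$.
- In each anchor replace $M$ by $MeM$. Here $e$ is the last symbol of $f$, and $e=0$ in the last anchor.

It suffices to prove Lemmas 3.2 and 3.4 for this $p$ and $q_6$, since the proof of Theorem 4.2 then applies unchanged.

The two initial observations in the proof of Lemma 3.2 hold with $x_4=e$. The first foreign symbol of $v$ would be preceded by $1$, $10$, or $00$, and in each case $v$ would contain some $1f$. So $v$ is binary, and the rest of that proof is as before.

Now let all the $h(W_i)$ be chains. The four facts listed before Lemma 3.3 remain true, so a plain instance $I$ of $\gamma$ would again lie in one segment and avoid $00$. A foreign symbol in $I$ would occur three times, but a segment contains at most two. The final block of a new probe is preceded by a foreign symbol, so $I$ does not end there. Only cases (a), (b), and (c) remain, and Lemma 3.3 holds.

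Suppose $w$ is an instance of $q_6$. The second occurrence of a variable cannot contain a whole separator, because no run of $0$'s of that length occurs to the left of the separator. Applied to $x_4$, this shows that $Mx_4M$ is the string $MeM$ of a single anchor. If $e$ were foreign, the occurrence of $e$ preceding the second $z$ would lie in an earlier segment, and that $z$ would contain a separator. Hence $e=0$.

So the second $z$ is preceded by $0$ and ends just before the first $M$ of an anchor. This is either the last anchor or one belonging to one of the three original strings $f$. The proof of Lemma 3.4 now gives a contradiction. ∎

## 5. CONTAINMENT OF A ONE-VARIABLE PATTERN

If $p$ has no variables, containment is a membership question and is decidable. In this section we show that one occurrence of one variable is enough for undecidability.

### Programs

A *program* has instructions $1,\dots,T$, where 1 is the start and $T$ is the stop. Each instruction $t<T$ has a set of *successors* and two positive integers $a,b$ with $a+b=5$. If $a=1$ it may also have a *guard* $d\in\{3,4\}$. The instruction applies to a number $N$ if $a$ divides $N$ and the guard, if present, does not. Its result is $bN/a$. The stop has no successors.

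A *halting computation from $N_0$* is a sequence $t_1=1,\,t_2,\dots,t_{r+1}=T$, each instruction a successor of the one before, together with numbers $N_1,\dots,N_r$ such that $t_i$ takes $N_{i-1}$ to $N_i$ for $i\le r$. Its *code* is
$$1\,0^{N_0}\,1^{t_1}\,0^{N_1}\cdots1^{t_r}\,0^{N_r}\,1^T\,0. \tag{1}$$

**Lemma 5.1.** *There is a program for which it is undecidable, given $n$, whether there is a halting computation from $25\cdot4^n$.*

*Proof.* By Minsky [8], there is a two-counter machine whose halting on counter values $(n,0)$ is undecidable. Following his encoding by prime powers, represent the counter values $(i,j)$ by $25\cdot4^i9^j$.

The first counter is raised by the multiplier $4$ and lowered by $\frac14$. The second is raised by the successive multipliers $4,\frac32,\frac32$ and lowered by $\frac23,\frac23,\frac14$. Lowering is possible exactly when the counter is positive. A counter is verified to be zero by the multipliers $4,\frac14$, the first of them having guard 4 or 3, respectively. The program begins with the same two multipliers, unguarded. ∎

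Fix this program. All numbers in a computation from $25\cdot4^n$ are multiples of 25.

### Error Patterns

The *forbidden strings* are the symbols other than $0$ and $1$, the string $1^{T+1}$, and the strings $10^j1$ with $1\le j<25$. Put $Y_a=y(0y)^{a-1}$. For $k\ge2$, substituting $0^{k-1}$ for $y$ turns $Y_a$ into $0^{ak-1}$.

The *error patterns* are the following. In E3–E5, $t$ ranges over the instructions other than the stop, and $a,b,d$ are those of $t$.

- **E1.** $0\,Y_5\,g$, where $|g|\le2T+35$ and $g\in\Sigma^+$ contains a forbidden string.
- **E2.** $01^t0^{1+e}\,Y_5\,1^s0$, where $0\le e<5$ and the instruction $s$ is not a successor of the instruction $t$.
- **E3.** $10^{1+e}\,Y_a\,1^t0^{\delta}\,Y_b\,0$, where $0\le e<a$, and $\delta=1$ if $e=0$ and $\delta=0$ otherwise.
- **E4.** $0^{a+1}\,Y_a\,1^t0^{1+e}\,Y_b\,1$, where $0\le e<b$.
- **E5.** $10\,Y_d\,1^t\,Y_{5-d}\,0$, if $t$ has the guard $d$.

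There are finitely many error patterns. Each contains $y0y0y$ and has the form $c_0yc_1yc_2yc_3yc_4yc_5$ with all $c_i\in\Sigma^+$. For $N_0=25\cdot4^n$ let
$$D_n=1\,0^{N_0}\,10\;x\;01^T0 .$$

**Lemma 5.2.**

(a) *An instance of $D_n$ that contains no instance of an error pattern is the code of a halting computation from $N_0$.*

(b) *The code of a shortest halting computation from $N_0$ is an instance of $D_n$ and contains no instance of an error pattern.*

*Proof.* (a) Suppose the instance contains a forbidden string, and take an occurrence that begins as early as possible. Between it and the last preceding occurrence of $0^{10}$ there are at most $T$ ones followed by at most nine zeros. This gives an instance of E1 with $y=0$.

So there is no forbidden string, and the instance has the form (1) with all $N_i\ge25$ and $t_i\le T$. By E2, each instruction is a successor of the one before.

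Consider a part $0^N1^t0^{N'}$ of (1), where $N$ and $N'$ are consecutive $N_i$'s, and write $N=ak+e$ with $0\le e<a$. By E3, $N'<bk+\delta$. If $\lfloor N'/b\rfloor<k$, then E4 occurs with $|y|=\lfloor N'/b\rfloor-1$. So $N'\ge bk$. Hence $\delta=1$, $e=0$, and $N'=bN/a$. If $t$ has a guard $d$, then $N'=4N$, and E5 would occur if $d$ divided $N$. Thus every step is correct.

(b) The code is clearly an instance of $D_n$. Suppose it contains an instance of an error pattern. If the value of $y$ consists of $0$'s, that instance exhibits a forbidden string (E1), a wrong successor (E2), an inapplicable instruction or a wrong result (E3, E4), or a violated guard (E5). None of these is present.

So the value of $y$ contains $1$. If it contains $01$, then $y0y0y$ contains two occurrences of some string $01^t0^N1$. The first extends from an occurrence of $01$ in the first $y$ to the next occurrence of $01$, and the second lies $|y|+1$ places further on. Thus a pair $(t_i,N_i)$ is repeated, and the computation could be shortened.

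Otherwise $y=1^k0^l$ with $k\ge1$, and $y0y0y$ shows two consecutive numbers $N_i$ to be equal. This is impossible because $a\ne b$. ∎

**Theorem 5.3.** *For every finite alphabet $\Sigma$ with at least two symbols there is an eleven-variable pattern $q$ such that it is undecidable, given $u,v\in\Sigma^+$, whether $L(uxv)\subseteq L(q)$.*

*Proof.* Let $H=2T+36$, and define *markers* $\#_i=01^{H+i}0$ for $0\le i\le7$. Let $E$ be the concatenation, over all error patterns $c_0yc_1\cdots yc_5$, of the *entries* $\#_0c_0\#_1c_1\cdots\#_5c_5\#_6$. Put
$$p_n=0\,E\,0\,\#_7\,0\,D_n\,0,$$
$$q=x_1\;\#_0z_0\#_1z_1\cdots\#_5z_5\#_6\;x_2\;\#_7\;x_3\;z_0yz_1yz_2yz_3yz_4yz_5\;x_4 .$$
The pattern $p_n$ has the form $uxv$. The pattern $q$ has eleven variables and does not depend on $n$.

If there is no halting computation from $N_0$, then by Lemma 5.2(a) every $h(D_n)$ contains an instance of an error pattern. Taking $z_0,\dots,z_5$ from the corresponding entry shows that $h(p_n)\in L(q)$.

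Otherwise, let $h(D_n)$ be the code of a shortest halting computation, and suppose $h(p_n)\in L(q)$. In $h(p_n)$ the string $1^H$ occurs only within markers, and $\#_7$ occurs once. So the value of $z_0y\cdots yz_5$ lies within $h(D_n)$, and no $z_i$ contains $1^H$. The markers $\#_0,\dots,\#_6$ of $q$ are therefore matched with consecutive markers of $E$, and $z_0,\dots,z_5$ are the strings of one entry. This contradicts Lemma 5.2(b).

Thus $L(p_n)\subseteq L(q)$ if and only if there is no halting computation from $N_0$, and Lemma 5.1 applies. ∎

Angluin [1, Section 4] observed that every pattern $p$ has a finite set $T(p)\subseteq L(p)$ such that any pattern language containing $T(p)$ contains $L(p)$.

**Corollary 5.4.** *If $|\Sigma|\ge2$, no algorithm computes such a set $T(p)$ for all patterns of the form $p=uxv$ with $u,v\in\Sigma^+$.*

*Proof.* One could decide whether $L(p)\subseteq L(q)$ by testing each string of $T(p)$ for membership in $L(q)$. ∎

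## 6. REMARKS

We have not found the exact number of variables at which containment becomes undecidable. The problem is decidable when the containing pattern has one variable [1, Lemma 3.9]. Our results say nothing about containing patterns with two, three, or four variables, or with five variables over three or more symbols.

The case of three variables already includes classical questions about repetitions. The containment $L(0uxv0)\subseteq L(x_1yyx_2)$ asserts that no non-null string $w$ makes $uwv$ square-free. Joining problems of this kind were raised by Restivo and Salemi [10].

Only two variables of $q_5$ are repeated. If the containing pattern has no repeated variable, its language is regular. Containment is then decided by trying, for each variable of the contained pattern, the finitely many state transformations that non-null strings induce in an automaton. It would be of interest to settle the case of one repeated variable. In our construction the second one, $z$, is needed because $yy$ covers only an even number of periods of a block, and the choice between $1$ and $101$ accounts for the remainder.

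Finally, these results do not prevent the computation of descriptive patterns, since Angluin's procedure compares only patterns of equal length. They show that this restriction cannot be replaced by a general containment test, even among patterns with at most eleven variables. They do not settle her question of whether descriptive $k$-variable patterns can be found in polynomial time.

## REFERENCES

1. D. Angluin, Finding patterns common to a set of strings, *J. Comput. System Sci.* **21** (1980), 46–62.
2. J. Bremer, "Melting down the number of variables for the inclusion problem for pattern languages and logspace-decidability of determinism of regular languages," 2025, as cited in [6].
3. J. Bremer and D. D. Freydenberger, Inclusion problems for patterns with a bounded number of variables, *Inform. Comput.* **220–221** (2012), 15–43.
4. J. Denef, The Diophantine problem for polynomial rings of positive characteristic, *in* "Logic Colloquium '78," pp. 131–145, North-Holland, Amsterdam, 1979.
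5. D. D. Freydenberger and D. Reidenbach, Bad news on decision problems for patterns, *Inform. Comput.* **208** (2010), 83–96.
6. K. Jansen, D. Nowotka, L. Pirotton, C. Wambsganz, and M. Wiedenhöft, An analysis of decision problems for relational pattern languages under various constraints, arXiv:2610.07119, 2026.
7. T. Jiang, A. Salomaa, K. Salomaa, and S. Yu, Decision problems for patterns, *J. Comput. System Sci.* **50** (1995), 53–63.
8. M. L. Minsky, "Computation: Finite and Infinite Machines," Prentice-Hall, Englewood Cliffs, N.J., 1967.
9. T. Pheidas, An undecidability result for power series rings of positive characteristic, *Proc. Amer. Math. Soc.* **99** (1987), 364–366.
10. A. Restivo and S. Salemi, Some decision results on nonrepetitive words, *in* "Combinatorial Algorithms on Words," pp. 289–295, Springer-Verlag, Berlin, 1985.
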